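\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tf}[1]{\|#1\|_F}

\begin{document}
\title{Early Stopping Provably Turns Label Noise into Differential Privacy\\ for Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Early stopping keeps noisy labels out of the predictions of an overparameterized network. We ask whether it also keeps individual training examples out of the weights. Take any $n$ bounded examples whose labels carry independent Gaussian noise of level $\sigma\le1$, drawn once. Train a wide smooth network of any fixed depth by plain gradient descent, with no clipping, gradient noise or regularizer, and publish all the final weights. We prove that this is differentially private for polynomially many iterations: (i) each label is protected until training time $\sigma^2n$, and (ii) each entire example, including its unperturbed input, is protected until time $\sigma\sqrt n$. Both times are sharp up to factors $n^{o(1)}$. Without label noise, privacy is lost by time $O(\log n)$. For suitable noise and initialization scales, gradient descent attains the optimal exponent in the excess error $(n\eps)^{-2/3}$ of label-private learning. On clusterable data, the same private run also corrects a constant fraction of adversarially corrupted labels.
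\end{abstract}

\section{Introduction}

A network that is large enough to fit random labels \cite{zhang} fits the correct labels first. Li, Soltanolkotabi and Oymak \cite{lso} proved this for clusterable data. Their explanation is that the clean labels lie along the large singular directions of the Jacobian, which gradient descent learns quickly, while most of the corruption lies along the small ones. It is natural to conclude that a network stopped early has not memorized any individual example.

That conclusion does not follow from a theorem about predictions. If the per-example gradients are linearly independent, the very first update is an injective function of the label vector. Training inputs can also be reconstructed from weights \cite{haim,loo}. The standard way to rule out every form of memorization is differential privacy \cite{dmns}, which requires that the distribution of the weights barely change when one example is replaced. It is normally obtained by changing the training algorithm.

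This paper shows that, when the labels are noisy, gradient descent needs no change. The reason is the same splitting of the Jacobian. Along the small singular directions, gradient descent hardly reacts to the labels, so the weights retain their random initialization. Along the large ones it forgets the initialization exponentially fast, but it fits the labels and so absorbs their noise. Each source of randomness covers the directions that the other leaves exposed. Together they hide every example of every dataset for a polynomially long time.

We determine this time. It is about $\sigma^2n$ for labels and $\sigma\sqrt n$ for whole examples, against at most $O(\log n)$ when $\sigma=0$. For constant $\sigma$, the first of these is the time scale on which the predictions can begin to fit the noise. The step from logarithmic to polynomial time matters because the dimension-free error of gradient descent at time $t$ is of order $1/t$. It lets us show that gradient descent is a nearly optimal label-private learner.

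\subsection{Prior Art}

\noindent\textbf{Early stopping and label noise:} After \cite{lso}, robustness to noisy labels was proved for regularization toward the initialization \cite{hu} and for feature learning on XOR clusters \cite{frei}. Boncoraglio and Zdeborov\'a \cite{bz} study when early stopping helps kernel gradient flow. These results concern predictions. So does the stability analysis of \cite{hrs}, which bounds how far one example moves the weights but not whether the movement can be detected. Clerico et al.\ \cite{clerico} track the density of deterministic gradient descent from a random start and obtain generalization bounds.

\smallskip\noindent\textbf{Private training:} The usual methods perturb the gradients \cite{abadi}, the output or the objective \cite{cms,wa}, or both features and labels \cite{fts}. Privacy analyses of overparameterized models \cite{ye,bm} add noise to all parameters at every step. Hyland and Tople \cite{ht} asked whether the randomness already present in training provides privacy, and gave empirical, data-dependent evidence. Label privacy can be obtained by randomizing each label \cite{ghazi}, but then the guarantee is that of the randomizer, and it does not cover the inputs. Our result amplifies such a local guarantee, as shuffling does in another setting \cite{shuffle}. The rate $(n\eps)^{-2/3}$ was identified by Arora et al.\ \cite{abgmu} for private linear prediction.

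\smallskip\noindent\textbf{The closest idea:} In a linear model, ridge regression with Gaussian noise on the labels and a Gaussian center for the penalty returns a posterior sample \cite{osband}. This has been extended to infinitely wide networks \cite{he}, and posterior sampling is private under boundedness conditions \cite{wfs}. We use the same two sources of randomness. Here, however, there is no penalty, the iteration does not run to convergence, and all weights of a finite nonlinear network are released. We are not aware of a published worst-case privacy guarantee in this setting.

\smallskip\noindent\textbf{Tools:} We use the kernel regime \cite{jacot}, the scale parameter of \cite{cob}, and the observation of \cite{lzb} that the Hessian of a wide network is controlled by the largest backpropagated coordinate. Gaussian integration by parts and change of variables are used as in Malliavin calculus \cite{uz}. The estimates we need from these areas are proved below.

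\subsection{Models}

We write $\nm{\cdot}$ for the Euclidean and spectral norms, and $\tf{\cdot}$ for the Frobenius norm of a matrix or tensor.

\begin{definition}[Noisy dataset]
A dataset is any list $S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$ with $\nm{x_i}\le1$ and $|y_i|\le1$. Its noisy labels are $y_i+\sigma\xi_i$, where the $\xi_i\sim\Nn(0,1)$ are independent and are drawn once, before training.
\end{definition}

The $y_i$ may themselves be adversarially corrupted. The Gaussian noise may be measurement error, or it may be added by whoever supplies the label.

\begin{definition}[Privacy]
Two datasets are \emph{record neighbors} if they differ in one pair $(x_i,y_i)$, and \emph{label neighbors} if they differ in one $y_i$. A randomized algorithm $\mathcal A$ is $(\eps,\delta)$ record-private, respectively label-private, if for all such neighbors $S,S'$ and all measurable sets $E$,
\begin{equation}\label{dp}
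\Pro(\mathcal A(S)\in E)\le e^{\eps}\,\Pro(\mathcal A(S')\in E)+\delta .
\end{equation}
\end{definition}

\noindent\textbf{Network model:} The network has $L\ge1$ hidden layers of even width $k$:
\[
z^1=W^1x,\qquad h^m=\phi(z^m),\qquad z^m=\frac{W^mh^{m-1}}{\sqrt k}+b^m\quad(m\ge2),\qquad \psi(\vartheta,x)=v^\top h^L .
\]
The vector $v$ is fixed, with equally many entries $1/\sqrt k$ and $-1/\sqrt k$, and $\vartheta\in\R^p$ collects all $W^m$ and $b^m$. The activation is smooth, and each of its derivatives of order at least one is bounded. Examples are tanh, softplus, GELU and the identity. For a scale $\alpha\in(0,1]$ put $f(\theta,x)=\alpha\psi(\theta/\alpha,x)$. The case $L=\alpha=1$ is the network of \cite{lso}. Training is
\begin{equation}\label{gd}
\theta_0\sim\Nn(0,\alpha^2I),\qquad \theta_{\tau+1}=\theta_\tau-\eta\nabla\Lc(\theta_\tau),\qquad \Lc(\theta)=\frac1{2n}\sum_{i=1}^n\big(f(\theta,x_i)-y_i-\sigma\xi_i\big)^2 .
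\end{equation}
The output is $\theta_T$, and we call $t=\eta T$ the training time. The probabilities in \eqref{dp} are over the independent variables $\theta_0$ and $\xi$, which are not released.

\section{Main results}

Throughout, $n\ge2$, $0<\delta\le1/10$, and
\[
\ell=\log(n/\delta),\qquad R=(1+\sigma)\sqrt{t\ell}.
\]
We fix an arbitrarily small $\gamma\in(0,1/2]$. Unless stated otherwise, $c$, $C$ and the constants hidden in $\lesssim$ depend only on $L$, $\phi$ and $\gamma$.

\begin{theorem}[Main result]\label{main}
Let $\sigma>0$, $0<\alpha\le1$, $0<\eta\le c$ and $1\le t\le n$, and suppose that
\begin{equation}\label{width}
k\ge C\,(tR/\alpha)^8 .
\end{equation}
Define
\begin{equation}\label{epsdef}
\eps(B)=C\ell B\left(\frac1\sigma\sqrt{\frac tn}+\frac{t^{1+\gamma}}{\alpha n}\right).
\end{equation}
Then gradient descent \eqref{gd} is $(\eps(1),\delta)$ label-private if $\eps(1)\le1$, and $(\eps(R),\delta)$ record-private if $\eps(R)\le1$.
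\end{theorem}

\noindent\textbf{Early stopping time.} For the standard scale $\alpha=1$ and $\sigma\le1$, the theorem gives, up to logarithms,
\[
\eps\approx\frac1\sigma\sqrt{\frac tn}+\frac{t^{1+\gamma}}n\quad\text{for labels},\qquad\qquad \eps\approx\frac{t}{\sigma\sqrt n}\quad\text{for records}.
\]

\noindent\textbf{What is hidden.} Consider an observer who sees every weight and knows the other $n-1$ examples. Any test between two candidates for the last example has advantage at most $2\eps+\delta$. This holds for outliers and mislabeled examples as well. By contrast, the noisy dataset itself shows every input exactly, and for small $\sigma$ it shows every label almost exactly.

\smallskip\noindent\textbf{Overparameterization.} The privacy loss does not depend on the width or the input dimension. For given $t,\sigma,\alpha$, the required width depends on $n$ only through $\ell$. No condition is placed on the spectrum of any kernel matrix. The exponent in \eqref{width} is not optimized.

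\subsection{The stopping times are sharp and label noise is necessary}

\begin{theorem}\label{sharp}
Let $L=d=1$ and $\phi(z)=z$, with any width, any $\alpha\in(0,1]$ and $\eta\le1/2$. Let $n\ge C$ and $8\log n\le t\le n$. If $\sigma>0$ and \eqref{gd} is $(\eps,\delta)$ label-private, respectively record-private, then
\[
\eps+\delta\ge c\min\Big\{1,\frac1\sigma\sqrt{\frac t{n\log n}}\Big\},\qquad\text{respectively}\qquad \eps+\delta\ge c\min\Big\{1,\frac t{\sigma\sqrt n\log n}\Big\}.
\]
If $\sigma=0$, there are label neighbors whose outputs have total variation distance at least $1-1/n$.
\end{theorem}

The failure at $\sigma=0$ is not special to the identity activation. Section \ref{seclower} shows it for every network in our model that has a nondegenerate kernel.

\subsection{The network learns before it leaks}

Let $\Kc(x,x')=\E\langle\nabla\psi(\vartheta,x),\nabla\psi(\vartheta,x')\rangle$, with $\vartheta\sim\Nn(0,I)$, be the tangent kernel, and let $\Hc$ be its reproducing kernel Hilbert space. The excess error of a predictor $F$ on the original labels is
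\[
\mathrm{err}_S(F)=\frac1n\sum_i(F(x_i)-y_i)^2-\inf_{\nm g_\Hc\le1}\frac1n\sum_i(g(x_i)-y_i)^2 .
\]

\begin{theorem}\label{acc}
Under the hypotheses of Theorem \ref{main}, for every dataset, with probability at least $0.9$,
\[
\mathrm{err}_S(f(\theta_T,\cdot))\lesssim \frac1t+\alpha^2+\frac{\sigma^2t}n .
\]
\end{theorem}

Take $\alpha=t^{-1/2}$. With $\sigma=\sqrt n/t$, the error is $O(1/t)$ and $\eps(1)\lesssim\ell t^{3/2+\gamma}/n$. With $\sigma=1$ and $t\le\sqrt n$, the error is $O(1/t)$ and $\eps(R)\lesssim\ell^{3/2}t^{1+\gamma}/\sqrt n$. Solving for $t$ gives the following.

\begin{corollary}\label{rates}
For $C\ell/n\le\eps\le1$, there are choices of $\sigma,\alpha,T$ and a polynomial width for which \eqref{gd} is $(\eps,\delta)$ label-private and, with probability at least $0.9$, has excess error
\[
O\Big(\big(\ell/(n\eps)\big)^{2/(3+2\gamma)}\Big).
\]
For $C\ell^{3/2}/\sqrt n\le\eps\le1$, the same holds with record privacy and excess error $O\big((\ell^{3/2}/(\eps\sqrt n))^{1/(1+\gamma)}\big)$.
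\end{corollary}

No algorithm improves on the exponent $2/3$. The next statement is a label-private version of the lower bound in \cite{abgmu}, included with its short proof.

\begin{proposition}\label{minimax}
Let $L=1$, $d\ge n$, and $\E\phi'(Z)\ne0$ for $Z\sim\Nn(0,1)$. Let $C/n\le\eps\le1$ and $\delta\le\eps/12$. Every $(\eps,\delta)$ label-private algorithm has, on some dataset, excess error at least $c(n\eps)^{-2/3}$ with probability at least $1/9$.
\end{proposition}

Finally, consider the data model of \cite{lso}. The inputs are unit vectors and form $K$ clusters, each with at least $c_{low}n/K$ points within distance $\eps_0$ of a unit center. The true label $\widetilde y_i\in[-1,1]$ is constant on each cluster, and $y_i\ne\widetilde y_i$ for at most a fraction $\rho$ of each cluster. Let $\lambda>0$ be the least eigenvalue of the matrix of $\Kc$ on the centers.

\begin{theorem}[Robustness in the private regime]\label{cluster}
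Let $L=\alpha=1$ and $\sigma\le1$, under the hypotheses of Theorem \ref{main}. With probability at least $1-\delta$,
\[
\max_i|f(\theta_T,x_i)-\widetilde y_i|\le2\rho+C\Big(\sqrt{K\ell/n}+\sqrt{K\ell}\,e^{-c_{low}\lambda t/K}+t^2\eps_0\sqrt\ell+t^{-3/2}\Big),
\]
where $C$ may also depend on $c_{low}$.
\end{theorem}

Suppose that distinct class labels differ by at least a constant $\Delta$, that $\rho\le\Delta/8$, and that $n\gg K\ell$. Up to logarithms, take $t\approx K/\lambda$ and $\eps_0\ll\lambda^2/K^2$, as in \cite{lso}. Then rounding the predictions recovers every true label, and the weights are record-private with $\eps\approx K/(\lambda\sigma\sqrt n)$ once this is at most one.

\subsection{Key Technical Ideas}

For a linear model with Jacobian $J$, adding $w$ to the initialization and $Jw$ to the labels leaves all residuals unchanged. It therefore adds exactly $w$ to every iterate, however long we train. Measured in standard deviations, this change of the randomness has size $\nm w/\alpha+\nm{Jw}/\sigma$. An example whose gradient has size $B$ moves the weights by a vector $w$ with $\nm w\lesssim Bt/n$ and $\nm{Jw}\lesssim B\sqrt{t/n}$. This accounts for both terms of \eqref{epsdef}.

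For a network it is not enough to approximate the weights by those of a linear model, since nearby random vectors can have mutually singular laws. We construct an exact compensating shift. It depends on the randomness and so distorts volume, and we must bound the Frobenius norm of its derivative. The nonlinearity does not disappear from this bound as $k\to\infty$: the Hessian of the network has small spectral norm, but its Frobenius norm can be of order one. Using only that fact would protect labels until $t\approx n^{2/3}$. To reach $n^{1-o(1)}$, we prove that a combination of examples whose gradients nearly cancel also has nearly cancelling Hessians.

\section{Conclusions}

With noisy labels, early stopping prevents memorization in the weights as well as in the predictions, and we have determined for how long. The result has several limits. It uses the square loss, a smooth activation and the kernel regime. It needs Gaussian label noise and makes no claim for discrete label flips alone. The initialization and the noise must stay secret. The error rate is shown to be nearly optimal only for label privacy. Whether polynomial stopping times are possible with cross-entropy loss, or with feature learning, is left open.

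\section{Technical Approach and General Theory}

Let $f(\theta,x)$ be any model that is smooth in $\theta\in\R^p$. Two neighboring datasets involve $n+1$ inputs $x_1,\dots,x_{n+1}$, and we write $f_i=f(\cdot,x_i)$. For a symmetric tensor, $[w]$ denotes contraction of one index with $w$. Let $G\ge1$ and $\kappa>0$. The following conditions concern a point $\theta$ and are required for all $i\le n+1$.

\begin{assumption}[Bounded derivatives]\label{a1}
$\nm{\nabla f_i}\le G$ and $\tf{\nabla^2f_i}\le G/\alpha$.
\end{assumption}

\begin{assumption}[Near linearity]\label{a2}
$\nm{\nabla^2f_i}\le\kappa$, and $\tf{\nabla^3f_i[w]}\le\kappa\nm w$ for all $w\in\R^p$.
\end{assumption}

\begin{assumption}[Gradients control Hessians]\label{a3}
For all $a\in\R^{n+1}$,
\[
\Big\|\sum_ia_i\nabla^2f_i\Big\|_F\le\frac G\alpha\Big(t^{\gamma/2}\Big\|\sum_ia_i\nabla f_i\Big\|+\frac{\nm a_1}{\sqrt t}\Big).
\]
\end{assumption}

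A point $\theta^\circ$ is \emph{regular} if $|f_i(\theta^\circ)|\le G\sqrt\ell$ for all $i$, and the three assumptions hold on the ball of radius $12GR$ around $\theta^\circ$.

\begin{theorem}[Meta result]\label{meta}
There are $c,C$ depending only on $G,\gamma$ with the following property. Let $S,S'$ be label neighbors and $B=1$, or record neighbors and $B=R$. Let $\sigma>0$, $0<\alpha\le1$, $\eta\le1/(2G^2)$ and $1\le t\le n$. Suppose that $\theta_0\sim\Nn(0,\alpha^2I)$ is regular with probability at least $1-\delta/8$, where
\begin{equation}\label{kappa}
\kappa R^2t^3\le c .
\end{equation}
If $\eps(B)\le1$, then the output of \eqref{gd} satisfies \eqref{dp} for $S,S'$ with $\eps=\eps(B)$.
\end{theorem}

Theorem \ref{main} follows by combining this with the next statement.

\begin{theorem}[Regularity of deep networks]\label{regular}
There is $G=G(L,\phi,\gamma)$, with $\Kc(x,x)\le G^2$ on the unit ball, such that the following holds under \eqref{width}. For any $n+1$ inputs, $\theta_0$ is regular with probability at least $1-\delta/8$, for a $\kappa$ that satisfies \eqref{kappa}. On the same event, for all $i,j$ and all $\theta,\theta'$ within $12GR$ of $\theta_0$,
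\begin{equation}\label{kerclose}
\big|\langle\nabla f_i(\theta),\nabla f_j(\theta')\rangle-\Kc(x_i,x_j)\big|\le\frac1{Rt^3}.
\end{equation}
\end{theorem}

\section{Proofs}
\subsection{Proofs for General Theory}

For a vector field $V$, its Gaussian divergence is $\partial^*V(\omega)=\langle\omega,V(\omega)\rangle-\operatorname{tr}DV(\omega)$.

\begin{lemma}\label{div}
Let $\omega$ be a standard Gaussian vector. Let $V$ be Lipschitz, with $\nm V\le b$ and $\tf{DV}\le b$ almost everywhere. Then $\E(|\partial^*V|-x)_+\le8b\,e^{-x/(2b)}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
For $\lambda=\pm1/(2b)$, the field $\lambda V$ is $\frac12$-Lipschitz, so $\omega\mapsto\omega-\lambda V(\omega)$ is a bi-Lipschitz bijection. Changing variables gives
\[
1=\E\Big[\exp\big(\lambda\langle\omega,V\rangle-\lambda^2\nm V^2/2\big)\det(I-\lambda DV)\Big].
\]
If $\tf X\le1/2$, then $|\operatorname{tr}X^j|\le2^{-j}$ for $j\ge2$. The power series of the logarithm then gives $\log\det(I-X)\ge-\operatorname{tr}X-1/4$. Hence $\E e^{\lambda\partial^*V}\le e^{3/8}\le2$, and $\Pro(|\partial^*V|>x)\le4e^{-x/(2b)}$. Now integrate the tail.
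\end{proof}

\subsubsection{Proof of Theorem \ref{meta}}

In this proof, constants depend only on $G$ and $\gamma$. We use \eqref{kappa} and $R,t\ge1$ throughout.

\medskip\noindent\textbf{Step 1: A path between the datasets.} Suppose that $S'$ is obtained by replacing $(x_n,y_n)$ with $(x_{n+1},y_{n+1})$. Take $\xi\sim\Nn(0,I_{n+1})$, and for $s\in[0,1]$ run gradient descent on
\[
\Lc(\theta)=\frac1{2n}\sum_{i=1}^{n+1}\pi_ir_i(\theta)^2,\qquad r_i=f_i-y_i-\sigma\xi_i,
\]
where $\pi_i=1$ for $i<n$. For record neighbors, let $\pi_n=1-s$ and $\pi_{n+1}=s$. For label neighbors, let $\pi_n=1$ and $\pi_{n+1}=0$, and use $(1-s)y_n+sy_{n+1}$ in place of $y_n$. In both cases $\sum_i\pi_i=n$. The iterates are smooth functions of $s$ and of the standard Gaussian vector $\omega=(\theta_0/\alpha,\xi)$. At $s=0$ and $s=1$, $\theta_T$ has the law of the output on $S$ and $S'$ respectively.

We have $\Pro(\nm\xi_\infty>3\sqrt\ell)\le\delta/40$. So there is a compact set $\Omega$ with $\Pro(\omega\notin\Omega)\le\delta/4$ on which $\theta_0$ is regular and $\nm\xi_\infty\le3\sqrt\ell$. Steps 2 to 5 hold for every $s$ and every $\omega$ at distance less than $2$ from $\Omega$.

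\medskip\noindent\textbf{Step 2: The iterates stay in the ball.} The point $\theta_0$ is within $2$ of a regular point, so
\[
|r_i(\theta_0)|\le3G\sqrt\ell+1+5\sigma\sqrt\ell\le\bar r:=5GR/\sqrt t .
\]
The assumptions hold within $10GR$ of $\theta_0$. In that region $|r_i|\lesssim R$ and $\nm{\nabla^2\Lc}\le G^2+C\kappa R\le2G^2$.

We show by induction that $\nm{\theta_\tau-\theta_0}\le5GR$ and $2\Lc(\theta_\tau)\le\bar r^2$ for $\tau\le T$. Given this up to time $\tau<T$, the next step has length at most $\eta G\bar r\le5GR$, so it stays in the region. It therefore decreases $\Lc$ by at least $\frac\eta2\nm{\nabla\Lc(\theta_\tau)}^2$. Summing over the steps and using Cauchy--Schwarz,
\[
\nm{\theta_{\tau+1}-\theta_0}^2\le t\sum_{j\le\tau}\eta\nm{\nabla\Lc(\theta_j)}^2\le t\bar r^2=(5GR)^2 .
\]

\noindent\textbf{Step 3: Propagation of perturbations.} Let $J_\tau$ have rows $\nabla f_i(\theta_\tau)^\top$, and put $A_\tau=\operatorname{diag}(\sqrt{\pi_i/n})\,J_\tau$, so that $\nm{A_\tau}\le G$. Then
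\[
\nabla^2\Lc(\theta_\tau)=A_\tau^\top A_\tau+Q_\tau,\qquad Q_\tau=\frac1n\sum_i\pi_ir_i\nabla^2f_i,\qquad \nm{Q_\tau}+\nm{A_\tau-A_0}\lesssim\kappa R .
\]
Here and below, $r_i$ and the derivatives of $f_i$ are evaluated at $\theta_\tau$ unless indicated. Put $P_\tau=I-\eta\nabla^2\Lc(\theta_\tau)$ and $P=I-\eta A_0^\top A_0$. Then $0\preceq P\preceq I$ and $\nm{P_\tau-P}\lesssim\eta\kappa R$.

Say that vectors or matrices $X_\tau$ are \emph{driven by} $Z_\tau$ if $X_0=0$ and $X_{\tau+1}=P_\tau X_\tau+\eta Z_\tau$. Let $\nm\cdot_*$ be the spectral or the Frobenius norm, and let $\bar z=\max_{\tau<T}\nm{Z_\tau}_*$. We claim that for $\tau\le T$,
\begin{equation}\label{prop}
\nm{X_\tau}_*\lesssim t\bar z,\qquad \nm{A_0X_\tau}_*\lesssim\sqrt t\,\bar z,\qquad \nm{A_0^\top A_0X_\tau}_*\lesssim\log(et)\,\bar z,\qquad \nm{J_0X_\tau}_*\lesssim\sqrt{nt}\,\bar z .
\end{equation}
Products of at most $T$ of the $P_\tau$ have norm at most $e^{C\kappa Rt}\lesssim1$, which gives the first bound. It follows that
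\[
X_\tau=\eta\sum_{j<\tau}P^{\tau-1-j}Z_j',\qquad Z'_j=Z_j+\eta^{-1}(P_j-P)X_j,\qquad \nm{Z'_j}_*\lesssim\bar z .
\]
Since $x(1-x)^j\le1/(j+1)$ on $[0,1]$,
\[
\nm{A_0P^j}\le\frac1{\sqrt{\eta(j+1)}},\qquad \nm{A_0^\top A_0P^j}\le\min\Big\{G^2,\frac1{\eta(j+1)}\Big\}.
\]
Summing over $j$ gives the second and third bounds. The first $n-1$ rows of $J_0$ are rows of $\sqrt nA_0$. The last two contribute $O(t\bar z)$, and $t\le\sqrt{nt}$. This gives the fourth bound.

\medskip\noindent\textbf{Step 4: The compensating shift.} The vector $\zeta_\tau=\partial_s\theta_\tau$ is driven by $-e_\tau/n$, where
\[
e_\tau=r_{n+1}\nabla f_{n+1}-r_n\nabla f_n\quad\text{(records)},\qquad e_\tau=(y_n-y_{n+1})\nabla f_n\quad\text{(labels)}.
\]
In both cases $\nm{e_\tau}\lesssim B$, so \eqref{prop} applies to $\zeta_\tau$ with $\bar z\lesssim B/n$.

For $w\in\R^p$, let $U_\tau$ be the derivative of $\theta_\tau$ with respect to $\omega$ in the direction $(w/\alpha,\,J_0w/\sigma)$. Then $U_0=w$ and $U_{\tau+1}=P_\tau U_\tau+\eta A_\tau^\top A_0w$. Hence $U_\tau=(I+N_\tau)w$, where $N_\tau$ is driven by
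\[
M_\tau=A_\tau^\top(A_0-A_\tau)-Q_\tau .
\]
Since $\nm{M_\tau}\lesssim\kappa R$, we get $\nm{N_\tau}\le C\kappa Rt\le1/2$. From now on set
\[
w=(I+N_T)^{-1}\zeta_T,\qquad u=(w/\alpha,\;J_0w/\sigma).
\]
With $D$ denoting the derivative in $\omega$, this gives the exact identity
\begin{equation}\label{exact}
(D\theta_T)\,u=\partial_s\theta_T .
\end{equation}
We have $\nm w\lesssim Bt/n$ and $\nm{w-\zeta_T}=\nm{N_Tw}\lesssim B/n$. Together with \eqref{prop} and $\tf{J_0}\lesssim\sqrt n$, this gives $\nm{J_0w}\lesssim B\sqrt{t/n}$. Thus
\begin{equation}\label{ubound}
\nm u\lesssim b_0:=B\Big(\frac1\sigma\sqrt{\frac tn}+\frac{t^{1+\gamma}}{\alpha n}\Big).
\end{equation}

\noindent\textbf{Step 5: The derivative of the shift.} We show that $\tf{Du}\lesssim b_0$.

Write $Y=D\theta_\tau$. Its block for $\theta_0/\alpha$ is $\alpha P_{\tau-1}\cdots P_0$, of spectral norm $O(\alpha)$. Its block for $\xi$ is driven by $(\sigma/n)J_\tau^\top\operatorname{diag}(\pi)$, so it has Frobenius norm $O(\sigma t/\sqrt n)=O(R)$. Therefore, for any matrix $H$,
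\begin{equation}\label{Y}
\tf{HY}\lesssim\alpha\tf H+R\nm H,\qquad \nm Y\lesssim R,\qquad \nm{Dr_i}\lesssim R .
\end{equation}
In particular, $\tf{\nabla^2f_iY}\lesssim1$ and $\nm{\nabla^2f_iY}\lesssim\kappa R$.

For a vector $z$ held fixed,
\begin{equation}\label{third}
D\big(\nabla^2\Lc(\theta_\tau)z\big)=H_zY+\frac1n\sum_i\pi_i\Big(\nabla f_i(\nabla^2f_iz)^\top Y+(\nabla^2f_iz)Dr_i+r_i\nabla^3f_i[z]Y\Big),
\end{equation}
where $H_z=\frac1n\sum_i\pi_i\langle\nabla f_i,z\rangle\nabla^2f_i$. The sum in \eqref{third} has Frobenius norm $O(\kappa R^2\nm z)$. Also $\nm{H_z}\lesssim\kappa\nm z$ and $\alpha\tf{H_z}\lesssim\nm z$. So the whole of \eqref{third} has Frobenius norm $O(\nm z)$.

For $z=\zeta_\tau$ we need a better bound. Apply Assumption \ref{a3} with $a_i=\pi_i\langle\nabla f_i,\zeta_\tau\rangle/n$. Then $\sum_ia_i\nabla f_i=A_\tau^\top A_\tau\zeta_\tau$ and $\nm a_1\le\nm{A_\tau\zeta_\tau}$. Replacing $A_\tau$ by $A_0$ changes these by $O(\kappa R\nm{\zeta_\tau})=O(B/n)$. So \eqref{prop} gives
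\[
\alpha\tf{H_{\zeta_\tau}}\lesssim\big(t^{\gamma/2}\log(et)+1\big)\frac Bn\lesssim t^\gamma\frac Bn .
\]

\emph{The derivative of $\zeta_T$.} The matrix $D\zeta_\tau$ is driven by $-De_\tau/n$ minus \eqref{third} at $z=\zeta_\tau$. Split this forcing as $Z^{(1)}+Z^{(2)}$. The part $Z^{(1)}$ contains the sum in \eqref{third} and, for records, the terms $\pm\nabla f_iDr_i/n$. The part $Z^{(2)}$ contains $H_{\zeta_\tau}Y$ and the terms $\nabla^2f_iY$ of $De_\tau/n$, whose coefficients are $O(B/n)$. The bounds above give
\[
\tf{Z^{(1)}}\lesssim\frac Bn,\qquad \tf{Z^{(2)}}\lesssim t^\gamma\frac Bn,\qquad \nm{Z^{(2)}}\lesssim\kappa Rt\frac Bn .
\]
Write $D\zeta_T=X^{(1)}+X^{(2)}$ accordingly. By \eqref{prop}, $\tf{J_0X^{(1)}}\lesssim B\sqrt{t/n}$, and
\[
\tf{J_0X^{(2)}}\le\tf{J_0}\nm{X^{(2)}}\lesssim\kappa Rt^2B/\sqrt n\lesssim B/\sqrt n .
\]
Hence
\begin{equation}\label{Dzeta}
\tf{D\zeta_T}\lesssim Bt^{1+\gamma}/n,\qquad \tf{J_0D\zeta_T}\lesssim B\sqrt{t/n}.
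\end{equation}

\emph{The correction.} Let $(DN_\tau)w$ denote the derivative of $N_\tau w$ with $w$ held fixed. It is driven by $(DM_\tau)w$ minus \eqref{third} at $z=N_\tau w$. The latter has Frobenius norm $O(\kappa Rt\nm w)$. For the former, write
\[
M_\tau w=\frac1n\sum_i\pi_i\Big(\langle\nabla f_i(\theta_0)-\nabla f_i,w\rangle\nabla f_i-r_i\nabla^2f_iw\Big).
\]
Differentiating either factor of the first term gives Frobenius norm $O(\kappa R\nm w)$. Differentiating either factor of the second gives $O(\kappa R^2\nm w)$. Therefore
\[
\tf{(DN_T)w}\lesssim\kappa R^2t^2\nm w\lesssim B/n .
\]

Now differentiate $w+N_Tw=\zeta_T$ to get $Dw=D\zeta_T-N_TDw-(DN_T)w$. Since $\nm{N_T}\le1/2$, this gives $\tf{Dw}\lesssim Bt^{1+\gamma}/n$. It then gives $\tf{Dw-D\zeta_T}\lesssim B/n$, so $\tf{J_0Dw}\lesssim B\sqrt{t/n}$ by \eqref{Dzeta}. Finally, $\tf{(DJ_0)w}\lesssim\sqrt n\,\kappa\nm w\lesssim B/\sqrt n$. These three estimates prove that $\tf{Du}\lesssim b_0$.

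\medskip\noindent\textbf{Step 6: Integration by parts.} Let $\chi(\omega)=(1-\operatorname{dist}(\omega,\Omega))_+$, which does not depend on $s$. Let $V=\chi u$, extended by zero. This field is Lipschitz and compactly supported. By \eqref{ubound} and Step 5, it satisfies the hypotheses of Lemma \ref{div} with $b=Cb_0$. Put $\eps=8b\ell$, which is $\eps(B)$.

For a smooth $h:\R^p\to[0,1]$, let $m(s)=\E[\chi\,h(\theta_T)]$. By \eqref{exact} and Gaussian integration by parts,
\[
m'(s)=\E\big\langle\nabla_\omega(h\circ\theta_T),V\big\rangle=\E\big[h(\theta_T)\,\partial^*V\big].
\]
Since $\E h(\theta_T)\le m(s)+\delta/4$, Lemma \ref{div} gives
\[
|m'(s)|\le\eps\,\E h(\theta_T)+\E(|\partial^*V|-\eps)_+\le\eps\big(m(s)+\delta/4\big)+8be^{-4\ell}\le\eps\big(m(s)+\delta/3\big).
\]
Hence $m(0)+\delta/3\le e^\eps(m(1)+\delta/3)$. As $\eps\le1$, it follows that
\[
\E h(\theta_T)\big|_{s=0}\le e^\eps\,\E h(\theta_T)\big|_{s=1}+\delta .
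\]
The indicator of any Borel set can be approximated by such $h$ in $L^1$ of the sum of the two laws. This proves \eqref{dp}.\qed

\subsection{Proofs for Neural Networks}

We work with $\psi$ and $\vartheta=\theta/\alpha$, so that $\nabla^qf=\alpha^{1-q}\nabla^q\psi$. For a fixed input, the backpropagated vectors are
\[
g^L=v,\qquad g^{m-1}=\frac1{\sqrt k}(W^m)^\top\big(\phi'(z^m)\odot g^m\big).
\]
Put
\[
\Lambda=1+\frac{\nm{W^1x}}{\sqrt k}+\sum_{m\ge2}\frac{\nm{W^m}+\nm{b^m}}{\sqrt k},\qquad \beta=\max_m\nm{g^m}_\infty\ge\frac1{\sqrt k}.
\]
We write $\lesssim_\Lambda$ for inequality up to a factor $C\Lambda^C$, where $C$ may also depend on the order of differentiation. By induction over layers, $\nm{z^m},\nm{h^m}\lesssim_\Lambda\sqrt k$ and $\nm{g^m}\lesssim_\Lambda1$.

\begin{lemma}\label{deriv}
For all $\vartheta$, $w$ and $q\ge1$, we have $\tf{\nabla^q\psi}\lesssim_\Lambda1$ and $\tf{\nabla^{q+1}\psi[w]}\lesssim_\Lambda\beta\nm w$.
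\end{lemma}

\begin{proof}
For a map $z:\R^p\to\R^k$, let $D^qz$ be the $k\times p^q$ matrix with rows $\nabla^qz_j$. We first show, by induction over layers, that for all $q\ge1$ and every $z\in\{z^m,h^m\}$,
\begin{equation}\label{flat}
\nm{D^qz}\lesssim_\Lambda1,\qquad \tf{D^qz[w]}\lesssim_\Lambda\nm w .
\end{equation}
This is clear for the linear map $z^1$.

\emph{From $z$ to $h=\phi(z)$.} Row $j$ of $D^qh$ is a sum over partitions of the $q$ indices. The term of a partition is a bounded derivative of $\phi$ at $z_j$ times the tensor product of $\nabla^{|I|}z_j$ over its blocks $I$. A row-wise tensor product of matrices is a submatrix of their Kronecker product, which gives the first bound. Contraction with $w$ affects one block, and the rows of the other blocks have norm $\lesssim_\Lambda1$. This gives the second.

\emph{From $h$ to $z=Wh/\sqrt k+b$.} The term $WD^qh/\sqrt k$ and the derivative of $b$ satisfy \eqref{flat}. In each remaining term, one index differentiates $W$ and the others differentiate $h$. Call these the mixed terms. A mixed term has orthogonal rows of norm $\tf{D^{q-1}h}/\sqrt k\lesssim_\Lambda1$, where $D^0h=h$. After contraction with $w$ it takes one of two forms:
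\begin{itemize}
\item[(a)] $\dot WD^{q-1}h/\sqrt k$, where $\dot W$ is the block of $w$ corresponding to $W$;
\item[(b)] a matrix with $k$ orthogonal rows of norm $\tf{D^{q-1}h[w]}/\sqrt k$.
\end{itemize}
Both have Frobenius norm $\lesssim_\Lambda\nm w$. This proves \eqref{flat}. The first claim follows because $\nabla^q\psi=v^\top D^qh^L$.

For the second claim, expand $(g^m)^\top D^{q+1}h^m[w]$ by the same two rules. It equals $(g^{m-1})^\top D^{q+1}h^{m-1}[w]$, a term that is absent for $m=1$, plus terms of two kinds.

A partition with at least two blocks contributes $X^\top\operatorname{diag}(a)X'$, up to a permutation of indices. Here $X$ comes from the contracted block and $X'$ from the others, so $\tf X\lesssim_\Lambda\nm w$, $\nm{X'}\lesssim_\Lambda1$ and $\nm a_\infty\lesssim\beta$. Its Frobenius norm is $\lesssim_\Lambda\beta\nm w$.

A mixed term has the form (a) or (b) with $q$ in place of $q-1$, multiplied on the left by a vector of norm $\lesssim_\Lambda1$. Since $q\ge1$, both forms have spectral norm $\lesssim_\Lambda\nm w/\sqrt k\le\beta\nm w$. Summing over layers finishes the proof.
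\end{proof}

\subsubsection{Proof of Theorem \ref{regular}}

We use the Gaussian Poincar\'e inequalities \cite{pisier}: for smooth $F$ and $j\ge2$,
\begin{equation}\label{poin}
\operatorname{Var}F\le\E\nm{\nabla F}^2,\qquad \nm{F-\E F}_{L^j}\le C\sqrt j\,\big\|\nm{\nabla F}\big\|_{L^j}.
\end{equation}
Let $j=\lceil10\ell\rceil\le k$ and $\nu=\sqrt{(\ell+\log k)/k}$. Since $\ell\le(tR/\alpha)^2$, condition \eqref{width} implies
\begin{equation}\label{nu}
\nu\le c_1\big(\alpha/(tR)\big)^3,
\end{equation}
where $c_1$ is as small as we wish if the constant in \eqref{width} is large.

\medskip\noindent\textbf{At initialization.} The function $\Lambda$ has bounded mean and is $O(k^{-1/2})$-Lipschitz. So each fixed power of $\Lambda$ is bounded in $L^{2j}$.

To bound $\beta$, fix $m<L$. Put $\hat h=(h^m/\sqrt k,1)$ and $\hat W=[W^{m+1},b^{m+1}]$, so that $z^{m+1}=\hat W\hat h$. Let $\Pi$ be the projection orthogonal to $\hat h$, and let $a=\phi'(z^{m+1})\odot g^{m+1}$. Then $\sqrt k\,g^m$ consists of the first $k$ coordinates of
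\[
\hat W^\top a=\hat h\,\langle z^{m+1},a\rangle/\nm{\hat h}^2+\Pi\hat W^\top a .
\]
Since $\nm{\hat h}\ge1$, coordinate $i$ of the first term is $\lesssim_\Lambda1+|z^m_i|$ in absolute value. Given the earlier layers, $z^m_i$ is a centered Gaussian of variance $\lesssim_\Lambda1$.

For the second term, condition on the first $m$ layers, on $z^{m+1}$, and on the weights after layer $m+1$. This fixes $a$ and does not change the conditional law of $\hat W\Pi$ given the first $m$ layers. So each coordinate is a centered Gaussian of variance at most $\nm a^2\lesssim_\Lambda1$. Dividing by the conditional standard deviations gives $\beta\lesssim_\Lambda(1+Z)/\sqrt k$, where $Z$ is the largest absolute value of at most $2Lk$ variables that are each $1$-subgaussian. Hence $\nm{\Lambda^C\beta}_{L^j}\lesssim\nu$, also when $\Lambda$ and $\beta$ refer to different inputs.

For $q=1,2$, let $K^q_{ii'}=\langle\nabla^q\psi(\vartheta,x_i),\nabla^q\psi(\vartheta,x_{i'})\rangle$. By Lemma \ref{deriv}, its gradient has $L^j$ norm $O(\nu)$. Also $\E\psi=0$, because $v$ sums to zero and the last hidden units are identically distributed. Apply \eqref{poin}, Markov's inequality in $L^j$, and a union bound over at most $5(n+1)^2$ events of probability at most $e^{-j}$. With probability at least $1-\delta/8$, for all inputs and pairs of inputs,
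\begin{equation}\label{event}
\Lambda\lesssim1,\qquad\beta\lesssim\nu,\qquad|\psi|\lesssim\sqrt\ell,\qquad|K^q_{ii'}-\E K^q_{ii'}|\lesssim\sqrt\ell\,\nu .
\end{equation}

\noindent\textbf{On the ball.} In the variable $\vartheta$, the ball has radius $r=12GR/\alpha$, and $\sqrt\ell\le r\le\sqrt k$. So $\Lambda\lesssim1$ on the ball, with a constant that does not depend on $G$. For $G$ large enough, Lemma \ref{deriv} and \eqref{event} give Assumption \ref{a1}, $|f_i(\theta_0)|\le G\sqrt\ell$ and $\Kc(x,x)\le G^2$.

Mark values at initialization by the subscript $0$. By \eqref{flat}, $\nm{z^m-z^m_0}\lesssim r$. Also
\begin{align*}
\sqrt k\,(g^{m-1}-g_0^{m-1})={}&(W^m-W^m_0)^\top\big(\phi'(z^m)\odot g^m\big)\\
&+(W_0^m)^\top\Big(\phi'(z^m)\odot(g^m-g_0^m)+\big(\phi'(z^m)-\phi'(z_0^m)\big)\odot g_0^m\Big).
\end{align*}
Thus $\nm{g^{m-1}-g_0^{m-1}}\lesssim r/\sqrt k+\nm{g^m-g_0^m}+r\nu$, and so $\beta\lesssim r\nu$ on the ball. Lemma \ref{deriv} now gives Assumption \ref{a2} with $\kappa=Cr\nu/\alpha^2$. This satisfies \eqref{kappa} by \eqref{nu}.

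The same lemma shows that $\nabla\psi$ and $\nabla^2\psi$ vary by $O(r^2\nu)$ in Frobenius norm over the ball. With \eqref{event} and \eqref{nu}, this gives \eqref{kerclose}. It also gives
\begin{equation}\label{Kq}
|K^q_{ii'}-\E K^q_{ii'}|\le t^{-3}\quad\text{on the ball, for }q=1,2 .
\end{equation}

\noindent\textbf{Gradients control Hessians.} Let $F=\sum_ia_i\psi(\cdot,x_i)$, and let $F_m$ be its Hermite component of degree $m$. For every $q$,
\[
\E\tf{\nabla^qF}^2=\sum_mm(m-1)\cdots(m-q+1)\,\E F_m^2 .
\]
Take $q=2+\lceil1/\gamma\rceil$ and $m_0=2qt^\gamma$. For $m\le m_0$ we have $m(m-1)\le m_0m$. For $m>m_0$, each of the $q-2$ factors $m-2,\dots,m-q+1$ is at least $t^\gamma$, so their product is at least $t$. Lemma \ref{deriv} gives $\E\tf{\nabla^qF}^2\lesssim\nm a_1^2$. Therefore
\[
a^\top(\E K^2)a\le2qt^\gamma\,a^\top(\E K^1)a+C\nm a_1^2/t .
\]
By \eqref{Kq}, the same inequality, with a larger $C$, holds without the expectations at every point of the ball and for every $a$. Taking square roots gives Assumption \ref{a3}, for $G$ depending only on $L,\phi,\gamma$.\qed

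\subsection{Proofs of the accuracy guarantees}

Let $F_\tau=(f(\theta_\tau,x_i))_{i\le n}$, and let $r_\tau=F_\tau-y-\sigma\xi$ now denote the residual vector at step $\tau$. Write $\nm\cdot_n=\nm\cdot/\sqrt n$, with inner product $\langle\cdot,\cdot\rangle_n$.

\begin{lemma}\label{lin}
Let $\bar K\succeq0$ have diagonal entries at most $G^2$, and suppose that $|\bar K_{ij}-\Kc(x_i,x_j)|\le\mu$ for all $i,j$. Under the hypotheses of Theorem \ref{main}, with probability at least $1-\delta/4$, we have $\nm{r_0}_n\lesssim R/\sqrt t$ and
\[
\nm{r_T-(I-\eta\bar K/n)^Tr_0}_\infty\lesssim t^{-3/2}+t^{3/2}R\mu .
\]
\end{lemma}

\begin{proof}
Work on the event $\Omega$ of Step 1, with $S'=S$. As in \cite{lso}, averaging the Jacobian over a step gives
\begin{equation}\label{res}
r_{\tau+1}=(I-\eta K_\tau/n)r_\tau,\qquad (K_\tau)_{ij}=\int_0^1\big\langle\nabla f_i(\theta_\tau+s(\theta_{\tau+1}-\theta_\tau)),\nabla f_j(\theta_\tau)\big\rangle\,ds .
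\end{equation}
By Step 2, $\nm{r_\tau}_n\lesssim R/\sqrt t$. So \eqref{kerclose} gives
\[
\nm{(K_\tau-\bar K)r_\tau/n}_\infty\lesssim\Big(\mu+\frac1{Rt^3}\Big)\frac R{\sqrt t}.
\]
With $H=\bar K/n$, we have $(I-\eta H)^j=I-\eta H\sum_{i<j}(I-\eta H)^i$ and $\nm{Hz}_\infty\le G^2\nm z_n$. Hence $(I-\eta H)^j$ has norm $O(t)$ on $\ell_\infty$ for $j\le T$. Summing the $T$ errors, each with weight $\eta$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{acc}]
Take $\bar K_{ij}=\Kc(x_i,x_j)$, $H=\bar K/n$ and $\Phi=(I-\eta H)^T$. By Lemma \ref{lin}, up to $O(1/t)$ in each coordinate,
\[
F_T-y=-\Phi y+N,\qquad N=\Phi F_0+\sigma(I-\Phi)\xi .
\]
Since $\Phi^2\preceq(I+tH)^{-1}$, the formula for the value of ridge regression gives
\[
\nm{\Phi y}_n^2\le\langle y,(I+tH)^{-1}y\rangle_n=\min_{g\in\Hc}\Big\{\frac1n\sum_i(g(x_i)-y_i)^2+\frac{\nm g_\Hc^2}t\Big\}.
\]
The vector $N$ is centered. By \eqref{poin}, $\operatorname{Cov}F_0\preceq\alpha^2nH$, so $\operatorname{Cov}N\preceq\alpha^2nH\Phi^2+\sigma^2(I-\Phi)^2$. Let $\mathcal E=1/t+\alpha^2+\sigma^2t/n$. We have $\operatorname{tr}H\le G^2$, $(I-\Phi)^2\preceq tH$ and $\nm{H\Phi^2}\le1/t$. Therefore
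\[
\E\nm N_n^2\lesssim\mathcal E,\qquad \E\langle\Phi y,N\rangle_n^2\le\frac{\nm{\operatorname{Cov}N}}n\le\frac{\alpha^2}t+\frac{\sigma^2}n\le\mathcal E^2 .
\]
By Markov's inequality, $\nm{N-\Phi y}_n^2\le\nm{\Phi y}_n^2+C\mathcal E$ with probability at least $0.95$. The coordinate errors of size $O(1/t)$ add $O(\mathcal E)$ to this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cluster}]
Let $c_i$ be the center of the cluster of $x_i$. For $L=1$,
\[
\nm{\nabla\psi(\vartheta,x_i)-\nabla\psi(\vartheta,c_i)}\lesssim\eps_0+\nm{W^1(x_i-c_i)}/\sqrt k,
\]
which has $L^j$ norm $O(\eps_0)$ for $j\le k$. So Lemma \ref{lin} applies to $\bar K_{ij}=\Kc(c_i,c_j)$ with $\mu\lesssim\eps_0$.

Let $\Pi$ average a vector over each cluster. The matrix $\bar K/n$ has the same range as $\Pi$, and its nonzero eigenvalues are at least $c_{low}\lambda/K$. Vectors in this range satisfy $\nm z_\infty\lesssim\sqrt K\nm z_n$. Hence $(I-\eta\bar K/n)^Tr_0$ is within $C\sqrt{K\ell}\,e^{-c_{low}\lambda t/K}$ of $r_0-\Pi r_0$ in $\ell_\infty$. Up to this error and that of Lemma \ref{lin},
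\[
F_T=\Pi y+\sigma\Pi\xi+(F_0-\Pi F_0).
\]
Here $\nm{\Pi y-\widetilde y}_\infty\le2\rho$. By Gaussian tail bounds, \eqref{poin} and a union bound, with probability at least $1-\delta/2$ we also have $\nm{\Pi\xi}_\infty\lesssim\sqrt{K\ell/n}$ and $\nm{F_0-\Pi F_0}_\infty\lesssim\eps_0\sqrt\ell$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{seclower}

\begin{proof}[Proof of Theorem \ref{sharp}]
Here $f(\theta,x)=bx$ with $b=\langle v,\theta\rangle$. Since $\nm v=1$, the slope $b$ follows gradient descent for scalar least squares, from $b_0\sim\Nn(0,\alpha^2)$.

Put $h=8\log n/t\in[1/n,1]$. Let the first $n-1$ records be $(\sqrt h,1)$, and let the last one, $(x,y)$, be $(1,1)$, $(1,0)$ or $(0,0)$. Define
\[
H=\frac{(n-1)h+x^2}n\in[h/2,2h],\qquad b^*=\frac{(n-1)\sqrt h+xy}{nH},\qquad q=(1-\eta H)^T\le n^{-4}.
\]
Then $b_T$ is Gaussian with mean $(1-q)b^*$ and standard deviation at most $n^{-4}+\sigma/\sqrt{nH}$. Since $|b^*|\le H^{-1/2}\le\sqrt{2n}$, the mean is within $2n^{-3}$ of $b^*$.

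For the label neighbors $(1,1)$ and $(1,0)$, the values of $b^*$ differ by $1/(nH)\ge1/(2nh)$. For the record neighbors $(0,0)$ and $(1,0)$, they are $h^{-1/2}$ and $h^{-1/2}(1-1/(nH))$, and differ by at least $1/(2nh^{3/2})$. The ratio of the gap between the means to the larger standard deviation is thus at least
\[
c\min\Big\{n^3,\frac1{\sigma\sqrt{nh}}\Big\},\qquad\text{respectively}\qquad c\min\Big\{n^3,\frac1{\sigma h\sqrt n}\Big\}.
\]
Thresholding $b_T$ at the midpoint of the means shows that the total variation distance is at least $c\min\{1,\text{ratio}\}$, and at least $1-1/n$ when $\sigma=0$. Privacy with $\eps\le1$ bounds this distance by $2\eps+\delta$.
\end{proof}

\noindent\textbf{Other networks with $\sigma=0$.} Let all inputs equal a point $x$ with $\Kc(x,x)>0$. Assume \eqref{width}, $\eta\le c$ and $C\ell/\Kc(x,x)\le t\le n$. Theorem \ref{regular}, Step 2 and \eqref{res} do not use $\sigma>0$. By \eqref{kerclose} and \eqref{res}, the average residual is multiplied at each step by a number in $[0,1-\eta\Kc(x,x)/2]$. So, with probability at least $1-\delta/4$, $f(\theta_T,x)$ is within $1/(4n)$ of the average label. This reveals whether the last label is $0$ or $1$ to anyone who knows the others.

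\begin{proof}[Proof of Proposition \ref{minimax}]
Let $a=\min\{1,|\E\phi'(Z)|\}$, $r=\lfloor1/\eps\rfloor$, $s=\lceil(nr^2/a^2)^{1/3}\rceil$ and $m=\lfloor n/s\rfloor$. Then $r\le s\le n$. Draw $b\in\{\pm1\}^m$ uniformly. For each $j\le m$, take $s$ copies of the basis vector $e_j$, of which $r$ have label $b_j$ and the rest have label $0$. Fill the remaining records with $(0,0)$.

For $w\in\R^d$, the function
\[
g(x)=\E\langle\nabla\psi(\vartheta,x),vw^\top\rangle=\E[\phi'(\nm xZ)]\,\langle w,x\rangle
\]
has $\nm g_\Hc\le\nm w$. Since $mr^2/s^2\le a^2$, there is such a $g$ in the unit ball with $g(e_j)=b_jr/s$, the mean label of group $j$. Hence every predictor $F$ satisfies
\[
\mathrm{err}_S(F)\ge\frac sn\sum_{j\le m}\big(F(e_j)-b_jr/s\big)^2 .
\]
Flipping $b_j$ changes $r$ labels. Iterating \eqref{dp} shows that the two outputs satisfy \eqref{dp} with parameters $(1,e\delta/\eps)$. So $b_jF(e_j)\le0$ with probability at least $(1-e/12)/(1+e)>1/5$. With probability at least $1/9$, this happens for at least $m/10$ indices, and then
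\[
\mathrm{err}_S(F)\ge\frac{(r/s)^2}{20}\ge c\,(n\eps)^{-2/3}.
\]
Some fixed $b$ attains this probability.
\end{proof}

\end{document}
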